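\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb{R}}
\def\tr{\operatorname{tr}}
\def\eqd{\overset{d}{\approx}}
\newcommand{\head}[1]{\bigskip\centerline{\textit{#1}}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}

\title{Testing for a Latent Process in Binomial Time Series:\\ Arbitrary Serial Dependence and the Exact Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score statistic for detecting a latent Gaussian process in a logistic time series regression was shown by Dunsmuir and He to have a $\chi^2(1)$ null limit when the latent autocorrelations are absolutely summable. That assumption is removed here. The limit holds if and only if the spectral measure of the latent process meets an explicit criterion, which does not involve the regressors. The criterion admits all square summable autocorrelations, fractional memory up to and including $d=1/4$, and some processes whose autocorrelations do not tend to zero. The null distribution is also found whenever the criterion fails. The same criterion decides whether the exact likelihood is locally asymptotically normal, and when it holds the one-sided score test is asymptotically most powerful. For bounded regressors, the null distribution of the exact likelihood ratio statistic is obtained for every ergodic latent process, apart from white noise with essentially binary responses. Under the criterion this statistic is asymptotically the square of the positive part of the standardised score. Otherwise it behaves as in a Gaussian linear mixed model.
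\end{abstract}

\section{Introduction}

This paper determines when the score test for a latent process in a binomial time series has its usual null distribution, and how the test is related to the full likelihood. In the parameter driven model the counts $Y_1,\ldots,Y_n$ are conditionally independent given a latent process $\{\alpha_t\}$, with
\begin{equation}\label{model}
Y_t\mid\alpha\sim B\{m_t,\dot b(x_t^\T\beta+\alpha_t)\},\qquad b(w)=\log(1+e^w).
\end{equation}
Here $x_t\in\R^r$ is observed, and $\alpha_t$ is stationary Gaussian with mean zero, variance $\tau$ and autocorrelations $R(h)=\int e^{ih\vartheta}\nu(d\vartheta)$. The spectral measure $\nu$ is a probability measure on the circle. The hypothesis of no latent process is $H_0:\tau=0$.

The main theorem of \citet{DH} gives a $\chi^2(1)$ null limit for the score statistic when $\sum_h|R(h)|<\infty$. This excludes long memory and says nothing about power. Those authors also point out that likelihood ratio tests lack an asymptotic theory in this model, in which the likelihood is an $n$-dimensional integral. Related results for latent process regressions, such as \citet{DDW} and \citet{BC}, concern estimates that ignore the latent process.

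The closest general results are for mixed models. Following \citet{Lin}, \citet{ZZ} give sufficient conditions for Gaussian limits of score processes with correlated random effects. In that Gaussian regime they also report local power results and an equivalence with the likelihood ratio test, referring to a supplement. \citet{ZL} observe that variance component scores need not be asymptotically normal. Chi-bar-squared theory for likelihood ratios on a boundary is given by \citet{SL} and, with unidentified nuisance parameters, by \citet{Ekvall}. For Gaussian responses \citet{CR} obtain a spectral representation of the likelihood ratio which remains valid when that theory fails. \citet{CXS} apply its restricted likelihood version to working responses of non-Gaussian models, with support from simulation. The principle that a weak signal is detected through non-Gaussian noise as it is through Gaussian noise is known as channel universality; see \citet{Kun} for a version for low degree tests.

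We replace summability by a condition that is necessary and sufficient, and find the null distribution for every stationary $R$ (Theorem \ref{t1}). We then expand the exact likelihood for every $R$, which shows that the same condition governs local asymptotic normality and implies optimality (Theorem \ref{t2}). Finally we control the likelihood over the whole parameter set and obtain the null distribution of the likelihood ratio in both the Gaussian and the non-Gaussian regime (Theorems \ref{t3} and \ref{t4}). No mixing, Markov or cluster structure is assumed. Our treatment of quadratic forms rests on the invariance principle of \citet{Rotar} and the eigenvalue condition of \citet{deJong}. The global argument follows the plan of \citet{IH}, and most of the work lies in obtaining the bounds which that plan needs.

Section \ref{s2} sets out the estimates and notation, and Section \ref{s3} states the results. Section \ref{s4} applies them to particular latent processes. Proofs are in the appendix.

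\section{Estimation in the Parameter Driven Model}\label{s2}

Let $l_n(\beta,\tau)$ be the exact log-likelihood of \eqref{model}, with $\alpha$ integrated out. The generalized linear model (GLM) estimate $\hat\beta$ maximises $l_n(\beta,0)$. Unless stated otherwise, probabilities are computed under the null law $P_0$ with parameter $(\beta_0,0)$. The $x_t$ and $m_t$ may depend on $n$, and if they are random we condition on them.

Put $\pi_t=\dot b(x_t^\T\beta_0)$, $\sigma_t^2=m_t\pi_t(1-\pi_t)$ and
\[
e_t=Y_t-m_t\pi_t,\quad z_t=e_t/\sigma_t,\quad \gamma_t=\tfrac12\sigma_t(1-2\pi_t),\quad q_t=e_t^2-\sigma_t^2-2\gamma_tz_t .
\]
The variable $q_t$ has mean zero and variance $2\sigma_t^4(1-1/m_t)$, and is uncorrelated with $z_t$. Let $X$ have rows $x_t^\T$, let $D=\operatorname{diag}(\sigma_t)$, and let $H$ be the orthogonal projection on the columns of $DX$. Define
\[
R_n=\{R(s-t)\}_{s,t\le n},\quad N=\|R_n\|_F,\quad \Pi=I-H,\quad A=DR_nD,\quad B=\Pi A\Pi .
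\]
Throughout, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|\cdot\|_p$ is the $L^p$ norm. For a symmetric matrix $K$, $\lambda_j(K)$ is its $j$th largest eigenvalue and $K^\circ$ is $K$ with its diagonal set to zero. The letter $g$ denotes a standard normal vector. We write $T_n\eqd T_n'$ if both sequences are tight and have the same limit law along every subsequence on which either converges.

\section{Score Tests}\label{s3}

\subsection{The Score and its Variance}

The score for $\tau$ at zero is $S_\tau(\beta_0)=\frac12(e^\T R_ne-\sum_t\sigma_t^2)$. Removing its projection on the score for $\beta$ leaves
\begin{equation}\label{eff}
S^\dagger=S_\tau(\beta_0)-\gamma^\T Hz=\tfrac12z^\T A^\circ z+\gamma^\T\Pi z+\tfrac12\sum_tq_t ,
\end{equation}
which is uncorrelated with $Hz$ and has variance
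\[
s_n^2=\tfrac12\|A^\circ\|_F^2+|\Pi\gamma|^2+\tfrac12\sum_t\sigma_t^4(1-1/m_t).
\]
This is $nV_n$ in the notation of \citet{DH}. Their statistic is $\hat Q_\tau=\hat Z^2$, where $\hat Z=S_\tau(\hat\beta)/\hat s_n$ and $\hat s_n$ is $s_n$ evaluated at $\hat\beta$.

\subsection{Null Distribution of the Score Test for a Latent Process}

Two conditions are used.

\begin{condition}\label{c1}
$1\le m_t\le M$; $\sup_nn^{-1}\sum_t\exp(s|x_t|)<\infty$ for every $s>0$; and the smallest eigenvalue of $n^{-1}X^\T X$ is bounded away from zero for large $n$.
\end{condition}

\begin{condition}\label{c2}
$\liminf s_n^2/n>0$.
\end{condition}

Condition \ref{c1} covers the trend regressors of \citet{DH} and, almost surely by the ergodic theorem, their stationary regressors. Here their rank condition is read, as their proof requires, as non-singularity of the limiting information. Condition \ref{c2} is automatic if $R(h)\ne0$ for some $h\ge1$, or if a positive fraction of the $m_t$ exceed one. It is implicit in their theorem, since $s_n=0$ for binary data with white noise and only an intercept.

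Let $\omega_n$ be the largest $\nu$-measure of a closed arc of length $1/n$. The criterion is
\begin{equation}\label{crit}
\rho_n=\frac{n\,\omega_n^2}{\sum_{h=0}^{n-1}R(h)^2}\longrightarrow0 .
\end{equation}

\begin{theorem}\label{t1}
Let $R$ be any autocorrelation function, and assume Conditions \ref{c1} and \ref{c2} and $H_0$.
\begin{enumerate}
\item[(a)] $\hat Q_\tau\to\chi^2(1)$ in distribution if and only if \eqref{crit} holds. In that case $\hat Z=S^\dagger/s_n+o_p(1)\to N(0,1)$.
\item[(b)] If $\sum_hR(h)^2<\infty$, then \eqref{crit} holds.
\item[(c)] If $\sum_hR(h)^2=\infty$, then, whether or not \eqref{crit} holds,
\[
\hat Z\eqd Z^*=\frac{g^\T Bg-\tr A}{\sqrt2\,\|A\|_F}.
\]
\end{enumerate}
\end{theorem}

The proof first shows that $\rho_n\asymp\|A\|^2/\|A\|_F^2$. Necessity is not immediate from this, because fitting the regression may remove a dominant eigenvalue of $A$. When that happens, however, the eigenvalue reappears as a bias in $\hat Z$.

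Part (c) also gives critical values. Evaluating $D$ at $\hat\beta$ changes $A$ by $o_p(N)$ in Frobenius norm and $H$ by $o_p(1)$ in operator norm. The numerator of $Z^*$ is $(g^\T Bg-\tr B)-\tr(HA)$, so $Z^*$ changes by $o_p(1)$. If $\liminf\|B\|_F/N>0$ its limit laws are continuous, and simulated quantiles then give the correct asymptotic level.

\subsection{The Exact Likelihood and Local Power}

For $v\in\R^n$ and a covariance matrix $\Sigma$, let $\Gamma=D\Sigma D$ and
\[
G(v,\Sigma)=\tfrac12|z|^2-\tfrac12(z-Dv)^\T(I+\Gamma)^{-1}(z-Dv)-\tfrac12\log\det(I+\Gamma).
\]
This is the log-likelihood ratio of $N(Dv,I+\Gamma)$ to $N(0,I)$, evaluated at $z$.

\begin{theorem}\label{t2}
Assume Conditions \ref{c1} and \ref{c2}. Let $\beta_n-\beta_0=O(n^{-1/2})$ and $0\le\tau_n=O(1/N)$, and put $\Delta_n=l_n(\beta_n,\tau_n)-l_n(\beta_0,0)$.
\begin{enumerate}
\item[(a)] If \eqref{crit} holds, then with $a_n=DX(\beta_n-\beta_0)+\tau_nH\gamma$,
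\[
\Delta_n=a_n^\T z-\tfrac12|a_n|^2+\tau_nS^\dagger-\tfrac12\tau_n^2s_n^2+o_p(1).
\]
If also $\tau_ns_n\to u>0$, the test rejecting for $\hat Z>c_\eta=\Phi^{-1}(1-\eta)$ has limiting power $\Phi(u-c_\eta)$ at $(\beta_n,\tau_n)$. No test has greater limiting power if its asymptotic level is at most $\eta$ along every null sequence $\beta_0+O(n^{-1/2})$.
\item[(b)] If $\sum_hR(h)^2=\infty$, then $\Delta_n=G\{X(\beta_n-\beta_0),\tau_nR_n\}+o_p(1)$.
\item[(c)] If \eqref{crit} fails, $l_n(\beta_0,1/N)-l_n(\beta_0,0)$ has a non-normal limit along a subsequence.
\end{enumerate}
\end{theorem}

Thus \eqref{crit} is also necessary and sufficient for local asymptotic normality at these rates. The main step is to write the derivative of the log-likelihood as a conditional expectation given the data. The quantity being averaged turns out to be, to first order, a function of the data alone.

\subsection{Likelihood Ratio Test for a Latent Process}

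Let $\Theta=\Theta_\beta\times[0,\bar\tau]$, where $\bar\tau>0$ and $\Theta_\beta$ is compact with $\beta_0$ in its interior. Let $(\tilde\beta,\tilde\tau)$ be any global maximiser of $l_n$ over $\Theta$, and put
\[
\Lambda_n=2\Bigl\{l_n(\tilde\beta,\tilde\tau)-\sup_{\beta\in\Theta_\beta}l_n(\beta,0)\Bigr\}.
\]

\begin{condition}\label{c3}
The regressors are uniformly bounded and $\nu$ has no atoms. Either $R(h)\ne0$ for some $h\ge1$, or $\liminf n^{-1}\#\{t:m_t\ge2\}>0$.
\end{condition}

For a stationary Gaussian process, absence of atoms is the same as ergodicity. Write $x_+=\max(x,0)$.

\begin{theorem}\label{t3}
Assume Conditions \ref{c1} and \ref{c3} and $H_0$. Then $\tilde\beta-\beta_0=O_p(n^{-1/2})$ and $\tilde\tau=O_p(1/N)$.
\begin{enumerate}
\item[(a)] If \eqref{crit} holds, then $s_n\tilde\tau=\hat Z_++o_p(1)$ and $\Lambda_n=\hat Z_+^2+o_p(1)$. The limit law of $\Lambda_n$ is the equal mixture of a point mass at zero and $\chi^2(1)$.
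\item[(b)] If $\sum_hR(h)^2=\infty$, then
\[
\Lambda_n\eqd\sup_{\tau\ge0}\ \sum_{j=1}^n\left[\frac{\tau\lambda_j(B)}{1+\tau\lambda_j(B)}\,g_j^2-\log\{1+\tau\lambda_j(A)\}\right].
\]
\end{enumerate}
\end{theorem}

By Theorem \ref{t1}(b), at least one of the two parts always applies. The law in (b) is the representation of \citet{CR} with the error variance known.

In practice $R=R(\cdot\,;\psi)$, where $\psi$ is not identified under $H_0$. \citet{DH} then follow \citet{Davies} and maximise the score statistic over $\psi$. The next result, which parallels the equivalence reported by \citet{ZZ}, shows that the one-sided version of this supremum reproduces the likelihood ratio from a GLM fit alone.

\begin{theorem}\label{t4}
Let $\Psi\subset\R^q$ be a compact box with non-empty interior, and let $\psi\mapsto R(\cdot\,;\psi)$ be continuously differentiable from $\Psi$ into $\ell^2$. Assume $H_0$, Condition \ref{c1}, and Condition \ref{c3} for each $\psi$. Then the likelihood ratio statistic maximised over $\Theta\times\Psi$ equals $\sup_\psi\hat Z(\psi)_+^2+o_p(1)$. Moreover $\hat Z(\cdot)\eqd\mathcal Z_n(\cdot)$ in $C(\Psi)$, where $\mathcal Z_n$ is centred Gaussian with the covariance of $S^\dagger(\psi)/s_n(\psi)$.
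\end{theorem}

\section{Applications}\label{s4}

The calculations use $\rho_n\asymp\|R_n\|^2/N^2$ and $\|R_n\|\asymp n\omega_n$, from Lemma \ref{l1}. None of these examples has summable autocorrelations.

\head{\textbf{Example 1: Fractional Long Memory}}

Let $R(h)\sim ch^{2d-1}$ with $c>0$ and $0<d<1/2$. Row sums and the constant vector show that $\|R_n\|\asymp n^{2d}$. The orders are therefore as follows.
\[
\begin{array}{lccc}
 & d<1/4 & d=1/4 & d>1/4\\ \hline
N & n^{1/2} & (n\log n)^{1/2} & n^{2d}\\
\rho_n & n^{4d-1} & 1/\log n & 1
\end{array}
\]
The $\chi^2(1)$ limit holds exactly when $d\le1/4$. For $d>1/4$, with constant $m_t$ and only an intercept,
\[
EZ^*=-\frac{\sum_{s,t}R(s-t)}{\sqrt2\,nN}\longrightarrow-\frac{(4-1/d)^{1/2}}{2d+1},
\]
which is about $-0.68$ at $d=0.4$. For every $d$, Theorem \ref{t3} gives the null law of the likelihood ratio when the regressors are bounded.

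\head{\textbf{Example 2: Correlations That Do Not Decay}}

Let $\nu$ be the Cantor law of $2\pi\sum_{j\ge1}\pm3^{-j}$, with independent fair signs. Then $R(h)=\prod_{j\ge1}\cos(2\pi h3^{-j})$, so $R(3^j)=R(1)\ne0$ and the process is not mixing. With $\kappa=\log2/\log3$ we have $\omega_n\asymp n^{-\kappa}$ and
\[
N^2=\iint\Bigl|\sum_{t=1}^ne^{it(\vartheta-\vartheta')}\Bigr|^2\nu(d\vartheta)\nu(d\vartheta')\ge cn^2(\nu\times\nu)\{|\vartheta-\vartheta'|\le1/n\}\ge c'n^{2-\kappa}.
\]
Hence $\rho_n=O(n^{-\kappa})$. The $\chi^2(1)$ limit and the optimality in Theorem \ref{t2}(a) both hold.

\head{\textbf{Example 3: Random Seasonal Effects}}

A sinusoid with Gaussian coefficients gives $\nu$ an atom, of mass $a>0$ say. Then $\rho_n\ge a^2$, and the $\chi^2(1)$ limit fails even if the same sinusoid is among the regressors. Theorem \ref{t1}(c) gives the correct null law.

\section{Conclusions}

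One spectral criterion decides both the chi-squared limit of the score statistic and local asymptotic normality of the model. When it holds, the GLM fit yields an optimal test. When it fails, the score statistic and, under Condition \ref{c3}, the likelihood ratio have null laws that can be simulated from the eigenvalues of $A$ and $B$.

The results are asymptotic, and finite sample accuracy has not been examined. Theorems \ref{t3} and \ref{t4} need bounded regressors and exclude white noise for binary series. Maximum likelihood at a fixed $\tau>0$ is not treated.

\section{Appendix}

Constants $c,C>0$ do not depend on $n$ and may change between lines. Three standard inequalities are used, for $p\ge2$.
\begin{itemize}
\item[(W)] If $\zeta$ has independent centred coordinates bounded by $M$, then $\|a^\T\zeta\|_p\le C_p|a|$ and $\|\zeta^\T K\zeta-E\zeta^\T K\zeta\|_p\le C_p\|K\|_F$ \citep{Whittle}.
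\item[(P)] If $w$ is Gaussian with covariance $\Sigma$ and $f$ is smooth and Lipschitz, then $\|f(w)-Ef(w)\|_p\le C_p\|\Sigma\|^{1/2}\bigl\||\nabla f(w)|\bigr\|_p$ \citep{Pisier}.
\item[(M)] If $f$ is $C^1$ on a unit cube of $\R^d$ and $p=d+1$, then $|f(u)-f(u')|^p\le C|u-u'|\int|\nabla f|^p$ (Morrey's inequality). Hence random functions whose gradients have bounded $p$th moments are stochastically equicontinuous.
\end{itemize}
Condition \ref{c1} gives $\max_t|x_t|=o(\log n)$, $\max_t\sigma_t^{-1}\le n^{o(1)}$ and $\sum_t\sigma_t^{-p}=O(n)$ for every $p$. By Cauchy--Schwarz the eigenvalues of $n^{-1}X^\T D^2X$ are bounded away from zero, so $\max_tH_{tt}\le n^{-1+o(1)}$. We also use $|b^{(3)}|\le\ddot b$, which implies $e^{-|w|}\le\ddot b(x+w)/\ddot b(x)\le e^{|w|}$.

\head{Two preliminary lemmas}

\begin{lemma}\label{l1}
Under Condition \ref{c1}, $\|A\|_F^2\asymp N^2\asymp n\sum_{h=0}^{n-1}R(h)^2$ and $\|A\|\asymp\|R_n\|\asymp n\omega_n$. Under Condition \ref{c2} also, $s_n\asymp N$.
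\end{lemma}

\begin{proof}
Write a positive semidefinite matrix as $F^\T F$ with $F=(F_1,F_2)$. Its Frobenius norm is $\|F_1F_1^\T+F_2F_2^\T\|_F$, which is at most the sum of the Frobenius norms of its two diagonal blocks. Thus $\|R_{2n}\|_F\le2N$, and
\[
N^2\le2n\sum_{h=0}^{n-1}R(h)^2\le2\|R_{2n}\|_F^2\le8N^2 .
\]
For $0\le h\le n/2$, Cauchy--Schwarz gives $\sum_t\sigma_t^2\sigma_{t+h}^2\ge(n/2)^2/\sum_t\sigma_t^{-2}\sigma_{t+h}^{-2}\ge cn$. Therefore $\|A\|_F\ge c\|R_{\lceil n/2\rceil}\|_F\ge cN/2$. Since $D$ is bounded, $\|A\|_F\le CN$ and $\|A\|\le C\|R_n\|$.

For $a\in\mathbb C^n$ put $f(\vartheta)=\sum_ta_te^{-it\vartheta}$, so that $a^*R_na=\int|f|^2d\nu$. If $a_t=e^{it\vartheta_0}$, then $|f|\ge cn$ on the arc of length $1/n$ centred at $\vartheta_0$. As $|D^{-1}a|^2=O(n)$, this gives $\|A\|\ge cn\omega_n$. For the reverse bound we use the large sieve argument of \citet{Gal}. Divide the circle into $\lceil2\pi n\rceil$ equal arcs $\mathcal I$. On each, $\sup_{\mathcal I}|f|^2\le|\mathcal I|^{-1}\int_{\mathcal I}|f|^2+2\int_{\mathcal I}|ff'|$. Summing and using Parseval's identity gives $a^*R_na\le Cn\omega_n|a|^2$.

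The last claim follows from $s_n^2=\frac12\|A\|_F^2+O(n)$, $s_n^2\ge cn$ and $N^2\ge n$.
\end{proof}

\begin{lemma}\label{l2}
Let $T=z^\T Kz+a^\T z+\tilde a^\T q$, where $K$ is symmetric with zero diagonal. Put $\iota_t=\sum_sK_{st}^2+a_t^2+\tilde a_t^2$, and suppose $\sum_t\iota_t=O(1)$ and $\max_t\iota_t=O(n^{-c})$. Let $T^*$ result from replacing all $z_t,q_t$ by independent centred normal variables with the same variances. Then $T\eqd T^*$. If also $\|K\|\to0$, then $T\eqd N(0,\operatorname{Var}T)$. Both statements hold jointly for finitely many such forms.
\end{lemma}

\begin{proof}
Replace the pairs $(z_t,q_t)$ one at a time. The form is affine in each pair, with coefficients independent of that pair, and the first two moments match. Since $\max_tEz_t^4\le n^{o(1)}$, the term involving the $t$th pair has third absolute moment at most $n^{o(1)}\iota_t^{3/2}$. Taylor's theorem gives $|Ee^{iT}-Ee^{iT^*}|\le n^{o(1)}\sum_t\iota_t^{3/2}\to0$.

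Diagonalising $K$ writes $T^*$ as $\sum_j\{\lambda_j(K)(g_j^2-1)+a_j'g_j\}$ plus an independent normal variable. Its cumulants of order three and above are $O(\|K\|)$, which proves the second statement. The hypotheses are preserved under linear combinations, so the Cram\'er--Wold device completes the proof.
\end{proof}

\head{Proof of Theorem \ref{t1}}

\emph{Expansion.} On balls of radius $O(n^{-1/2})$ about $\beta_0$ the GLM Hessian is $-\{1+o(1)\}X^\T D^2X$, so concavity gives $\hat\beta-\beta_0=O_p(n^{-1/2})$. Then $\max_t|\hat\sigma_t/\sigma_t-1|=o_p(1)$ and $\hat s_n^2-s_n^2=o_p(N^2)$. The fitted residuals $\hat e$ satisfy $HD^{-1}\hat e=0$ and, by Taylor's theorem, $|D^{-1}\hat e-z+DX(\hat\beta-\beta_0)|=O_p(n^{-1/2})$. Projecting by $H$ and by $\Pi$ gives $|DX(\hat\beta-\beta_0)-Hz|=O_p(n^{-1/2})$ and
\begin{equation}\label{resid}
|\hat e-D\Pi z|=O_p(n^{-1/2}),\qquad\sum_t\hat\sigma_t^2=\tr A+2\gamma^\T Hz+O_p(1).
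\end{equation}
Since $|R_nD\Pi z|=O_p(N)$, it follows that $S_\tau(\hat\beta)=\frac12(z^\T Bz-\tr A)-\gamma^\T Hz+o_p(N)$.

From $B-A=-HA-\Pi AH$ and $\|A\|\le Cn$,
\begin{equation}\label{diag}
\sum_t(B_{tt}-A_{tt})^2\le4\max_tH_{tt}\,\|A\|_F^2\le n^{-1+o(1)}N^2,\qquad B_{tt}\le2A_{tt}+2\|A\|H_{tt}\le n^{o(1)} .
\end{equation}
So $\sum_tB_{tt}(z_t^2-1)=\sum_t(e_t^2-\sigma_t^2)+o_p(N)$. Using $\tr B=\tr A-\tr(HA)$,
\begin{equation}\label{exp}
S_\tau(\hat\beta)=\tfrac12z^\T B^\circ z+\gamma^\T\Pi z+\tfrac12\sum_tq_t-\tfrac12\tr(HA)+o_p(N).
\end{equation}
After division by $N$, the forms in \eqref{eff} and \eqref{exp} meet the hypotheses on $\iota_t$ in Lemma \ref{l2}. Indeed $(B^2)_{tt}\le\|B\|B_{tt}\le Nn^{o(1)}$, likewise for $A$, and $(\Pi\gamma)_t^2\le2\gamma_t^2+2H_{tt}|\gamma|^2\le n^{o(1)}$.

\emph{Sufficiency in (a).} By Lemma \ref{l1}, \eqref{crit} is equivalent to $\|A\|=o(N)$. In that case $\|B-A\|_F\le2\sqrt r\|A\|$ and $\tr(HA)\le r\|A\|$ are $o(N)$, so $S_\tau(\hat\beta)=S^\dagger+o_p(N)$. Lemma \ref{l2} gives $S^\dagger/s_n\to N(0,1)$.

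\emph{Part (b).} For each fixed $j$, $\|R_n\|\le2\sum_{h=0}^{n-1}|R(h)|\le2j+2\{n\sum_{h\ge j}R(h)^2\}^{1/2}$. Hence $\|R_n\|=o(\sqrt n)$.

\emph{Part (c).} Now $\sqrt n=o(N)$. The second and third terms of \eqref{exp} are $o_p(N)$, $s_n\sim\|A\|_F/\sqrt2$, and $\sum_tB_{tt}^2=o(N^2)$ by \eqref{diag}. Lemma \ref{l2} replaces $z^\T B^\circ z$ by $g^\T B^\circ g=g^\T Bg-\tr B+o_p(N)$, which gives (c).

\emph{Necessity in (a).} Suppose $\hat Q_\tau\to\chi^2(1)$. By (b) we may assume that (c) applies, so $Z^{*2}\to\chi^2(1)$. The variable $Z^*$ is distributed as $\|B\|g_1^2/(\sqrt2\|A\|_F)$ plus an independent tight variable. If $\|B\|/N$ stayed away from zero along a subsequence, then along it $\liminf P(Z^*>x)\ge ce^{-Cx}$ for all $x>0$. This contradicts the Gaussian tail of the limit of $|Z^*|$. Hence $\|B\|=o(N)$.

Every subsequential limit of $Z^*$ is therefore $N(-a,\varsigma^2)$, where $a$ is the limit of $\tr(HA)/(\sqrt2\|A\|_F)$. Its second and fourth moments must be $1$ and $3$. Thus $a^2+\varsigma^2=1$ and $3-2a^4=3$, so $a=0$. Finally,
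\[
\|A\|=\|A^{1/2}(\Pi+H)A^{1/2}\|\le\|B\|+\tr(HA)=o(N).\tag*{$\Box$}
\]

\head{Two lemmas on the exact likelihood}

For $w\in\R^n$ let $\mu_t(w_t)=m_t\dot b(x_t^\T\beta_0+w_t)$ and $\sigma_t^2(w_t)=\mu_t'(w_t)$. Put $e(w)=Y-\mu(w)$ and $\delta=\delta(w)=\mu(w)-\mu(0)$, so that $e=e(w)+\delta$. Under $P_{v,\Sigma}$, let $w\sim N(v,\Sigma)$ and let the $Y_t$ given $w$ be independent binomials with means $\mu_t(w_t)$. Write $L(v,\Sigma)$ for the likelihood ratio of $Y$ with respect to $P_0$. The model has $v=X(\beta-\beta_0)$ and $\Sigma=\tau R_n$. Define
\[
S(w;\dot v,\dot\Sigma)=\dot v^\T e(w)+\tfrac12\Bigl\{e(w)^\T\dot\Sigma e(w)-\sum_t\dot\Sigma_{tt}\sigma_t^2(w_t)\Bigr\}.
\]

\begin{lemma}\label{l3}
Along a $C^1$ path of means and covariance matrices with derivative $(\dot v,\dot\Sigma)$, the derivative of $\log L(v,\Sigma)$ is $E_{v,\Sigma}\{S(w;\dot v,\dot\Sigma)\mid Y\}$. Its $L^p(P_{v,\Sigma})$ norm is at most $C_p(|\dot v|+\|\dot\Sigma\|_F)$. Consequently
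\begin{equation}\label{tv}
E_0|L(v,\Sigma)-L(v',\Sigma')|\le C(|v-v'|+\|\Sigma-\Sigma'\|_F).
\end{equation}
\end{lemma}

\begin{proof}
For $f$ with bounded derivatives of all orders, the Gaussian heat equation says that $Ef(w)$ has derivative $E\{\dot v^\T\nabla f+\frac12\tr(\dot\Sigma\nabla^2f)\}$. Take $f(w)=P(Y=y\mid w)$, for which the expression in braces is $f(w)S(w;\dot v,\dot\Sigma)$. The moment bound follows from Jensen's inequality and (W) applied given $w$. Integrating along a segment gives \eqref{tv}.
\end{proof}

\begin{lemma}\label{l4}
Suppose $|v|+\|\Sigma\|_F=O(1)$ and $|v|_\infty+\|\Sigma\|\to0$. Let $S_0=S(0;v,\Sigma)$ and $\mathcal V=\operatorname{Var}_0S_0$. Then $\log L(v,\Sigma)=S_0-\mathcal V/2+o_p(1)$.
\end{lemma}

\begin{proof}
The third and fourth cumulants of $e_t$ are $\mu_t''=\mu_t''(0)$ and $\mu_t'''=\mu_t'''(0)$. Hence
\begin{equation}\label{var}
\mathcal V=\tfrac12\|\Gamma\|_F^2+\sum_t\bigl(\sigma_t^2v_t^2+\mu_t''v_t\Sigma_{tt}+\tfrac14\mu_t'''\Sigma_{tt}^2\bigr)=O(1).
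\end{equation}
Work under $P_s=P_{sv,s\Sigma}$. All bounds below are uniform in $s\in[0,1]$. We have
\[
S_0-S(w;v,\Sigma)=\delta^\T\Sigma e(w)+\tfrac12\delta^\T\Sigma\delta+\sum_t\bigl[v_t\delta_t+\tfrac12\Sigma_{tt}\{\sigma_t^2(w_t)-\sigma_t^2\}\bigr].
\]
Write $\delta=D^2\xi+\zeta$ with $\xi=w-sv$. Then $E|\zeta|^2\le C(|v|^2+\sum_tEw_t^4)=O(1)$ and $E|\Sigma D^2\xi|^2\le C\|\Sigma\|\|\Sigma\|_F^2\to0$. So $E|\Sigma\delta|^2\to0$, and conditioning on $w$ shows that the first term tends to zero in $L^2$.

The second term differs by $o(1)$ in $L^1$ from $\frac12\xi^\T D^2\Sigma D^2\xi$. This has mean $\frac s2\|\Gamma\|_F^2$ and variance $\frac12s^2\tr\Gamma^4\to0$.

The third term has variance $O(\|\Sigma\|)$ by (P). Up to errors $O(v_t^2+\Sigma_{tt}^{3/2})$,
\[
E\delta_t=s(\sigma_t^2v_t+\tfrac12\mu_t''\Sigma_{tt}),\qquad E\sigma_t^2(w_t)-\sigma_t^2=s(\mu_t''v_t+\tfrac12\mu_t'''\Sigma_{tt}).
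\]
Its mean is therefore $s$ times the sum in \eqref{var}, plus $o(1)$.

Let $L_s=L(sv,s\Sigma)$. By Lemma \ref{l3}, we have shown that $\partial_s\log L_s=S_0-s\mathcal V+\epsilon_s$ with $\sup_sE_0(L_s|\epsilon_s|)\to0$. Differentiating $L_s\exp(-sS_0+s^2\mathcal V/2)$ and integrating over $s$ gives, for every $\kappa>0$,
\[
E_0\bigl[\,|L_1e^{-S_0+\mathcal V/2}-1|\,;\ |S_0|\le\kappa\bigr]\le e^{\kappa+\mathcal V/2}\int_0^1E_0(L_s|\epsilon_s|)\,ds\to0 .
\]
Since $S_0$ is tight, the lemma follows.
\end{proof}

\head{Proof of Theorem \ref{t2}}

Put $v=X(\beta_n-\beta_0)$ and $\Sigma=\tau_nR_n$. Then $|v|+\|\Sigma\|_F=O(1)$ and $|v|_\infty\le n^{-1/2+o(1)}$.

\emph{Part (a).} Under \eqref{crit}, $\|\Sigma\|\to0$. Lemma \ref{l4} gives the expansion, because $S_0=a_n^\T z+\tau_nS^\dagger$ and $\mathcal V=|a_n|^2+\tau_n^2s_n^2$. By Lemma \ref{l2}, $a_n^\T z$ and $S^\dagger/s_n$ are asymptotically independent normal variables. Define $\beta_n'=\beta_0+O(n^{-1/2})$ by $DX(\beta_n'-\beta_0)=a_n$. The expansion, applied twice, gives
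\[
l_n(\beta_n,\tau_n)-l_n(\beta_n',0)=u\hat Z-u^2/2+o_p(1).
\]
Both laws are contiguous to $P_0$. By Le Cam's third lemma, $\hat Z\to N(0,1)$ under every local null sequence and $\hat Z\to N(u,1)$ under $(\beta_n,\tau_n)$. This gives the power. The Neyman--Pearson lemma for $(\beta_n',0)$ against $(\beta_n,\tau_n)$ gives the bound.

\emph{Part (b).} Here $n\tau_n^2\to0$. We first record two properties of $G$, for general $(v,\Sigma)$ with $|v|+\|\Sigma\|_F$ bounded.

Let $F=D^{-1}(I+\Gamma)^{-1}D=I-\Sigma D(I+\Gamma)^{-1}D$, which has bounded norm, and put $y=F^\T(e-D^2v)$ and $\dot\Gamma=D\dot\Sigma D$. The derivative of $G$ in the direction $(\dot v,\dot\Sigma)$ is
\[
\dot G=\dot v^\T y+\tfrac12y^\T\dot\Sigma y-\tfrac12\tr\{(I+\Gamma)^{-1}\dot\Gamma\}.
\]
The trace terms in its mean combine to $-\frac12\tr\{\Gamma(I+\Gamma)^{-2}\dot\Gamma\}$. So (W) gives
\begin{equation}\label{Gdot}
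\|\dot G\|_p\le C_p(|\dot v|+\|\dot\Sigma\|_F).
\end{equation}
In particular $G=O_p(1)$.

Next suppose also that $|v|_\infty+\|\Sigma\|\to0$ and $\sum_t\Sigma_{tt}^2\to0$. By (W), $z^\T\Gamma^2z=e^\T\Sigma D^2\Sigma e=\|\Gamma\|_F^2+o_p(1)$. Expanding the inverse and the determinant, and comparing with Lemma \ref{l4} and \eqref{var},
\begin{equation}\label{GL}
G(v,\Sigma)=S_0-\tfrac12|Dv|^2-\tfrac14\|\Gamma\|_F^2+o_p(1)=\log L(v,\Sigma)+o_p(1).
\end{equation}

Now return to $\Sigma=\tau_nR_n$. It suffices to argue along a subsequence on which $\lambda_j(\Sigma)\to\lambda_j^*$ for each $j$; then $\sum_j\lambda_j^{*2}<\infty$. Choose $k_n\to\infty$ so slowly that $\sum_{j\le k_n}\{\lambda_j(\Sigma)-\lambda_j^*\}^2\to0$. For fixed $k$, split the spectral decomposition as $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$, according to $j\le k$, $k<j\le k_n$ and $j>k_n$. Then $\|\Sigma_2\|_F^2\to\sum_{j>k}\lambda_j^{*2}$ and $\|\Sigma_3\|\to0$, and all diagonal entries are at most $\tau_n$.

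Represent $\xi\sim N(0,\Sigma_1)$ as a linear function of $g\in\R^k$. Then $|\xi|\le C|g|$ and $|\xi|_\infty\le\tau_n^{1/2}|g|$, and
\[
L(v,\Sigma_1+\Sigma_3)=E_gL(v+\xi,\Sigma_3),\qquad e^{G(v,\Sigma_1+\Sigma_3)}=E_ge^{G(v+\xi,\Sigma_3)} .
\]
For fixed $g$ the integrands differ by $o_p(1)$, by \eqref{GL}. The first is uniformly integrable under $P_0$: it has mean one, and by Lemmas \ref{l2} and \ref{l4} its limit laws are lognormal with mean one. The second is at most $\exp\{T_n(1+|g|)\}$, with $T_n=O_p(1)$ not depending on $g$, because $G$ is a concave quadratic in $g$ with tight coefficients.

Thus, on the event $\{T_n\le\kappa\}$, the $L^1(P_0)$ distance between the integrands tends to zero for each $g$ and is at most $1+e^{\kappa(1+|g|)}$. Dominated convergence gives $L(v,\Sigma_1+\Sigma_3)-e^{G(v,\Sigma_1+\Sigma_3)}=o_p(1)$. By \eqref{tv} and \eqref{Gdot}, restoring $\Sigma_2$ changes $L$ and $G$ by at most $C\|\Sigma_2\|_F$ in $L^1$. Let $k\to\infty$, and take logarithms using $G=O_p(1)$.

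\emph{Part (c).} By Theorem \ref{t1}(b), part (b) applies. With $J=A(NI+A)^{-1}$, the log-likelihood ratio is $\frac12(z^\T Jz-\tr J)$ plus a bounded constant plus $o_p(1)$. Since $(J^2)_{tt}\le J_{tt}\le\sigma_t^2/N$, the diagonal terms are negligible and Lemma \ref{l2} replaces $z$ by $g$. Along a subsequence $\|J\|\ge c$. As in the proof of Theorem \ref{t1}, every limit along it has an upper tail at least $ce^{-Cx}$, and so is not normal.\hfill$\Box$

\head{Two lemmas for global maximisation}

For a likelihood ratio $L$, call $E_0\min(L,1)$ its \emph{affinity}. It is the least sum of the two error probabilities of a test of $P_0$ against the law with density $L$.

\begin{lemma}\label{l5}
Let $L_u$ be positive likelihood ratios that are $C^1$ on a unit cube of $\R^d$, with $E_0(L_u|\nabla\log L_u|^{d+1})\le C$. If their affinities are at most $a\le1$ on a subset $\mathcal S$ of the cube, then $P_0(\sup_{\mathcal S}L_u\ge1)\le C'a^{1/(d+1)}$.
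\end{lemma}

\begin{proof}
Let $p=d+1$ and $f=L^{1/p}$, so that $E_0|\nabla f|^p\le C$. Take an $h$-net of $\mathcal S$, inside $\mathcal S$, with at most $Ch^{-d}$ points. The probability that $f\ge1/2$ at some net point is at most $Ch^{-d}a$. By (M) and Markov's inequality, the probability that $f$ varies by $1/4$ or more over some distance at most $h$ is at most $Ch$. Take $h=a^{1/p}$.
\end{proof}

Let $\widetilde\Sigma$ be $\Sigma$ with its $t$th diagonal entry multiplied by $1-1/m_t$. Call a quantity \emph{negligible} if it is $O(U^{-p})$ as $U\to\infty$ for every $p$, uniformly in $n$ and the parameters.

\begin{lemma}\label{l6}
Let the regressors be bounded, and fix $\varepsilon,C_0>0$. Suppose $\max_t\Sigma_{tt}\le\bar\tau$, $\|\Sigma\|_F\le C_0\|\widetilde\Sigma\|_F$ and
\[
\|\Sigma\|\le U^\varepsilon,\qquad e^{|v|_\infty}\le C_0U^\varepsilon,\qquad|v|+\|\Sigma\|_F\ge U^{7\varepsilon}.
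\]
Then the affinity of $L(v,\Sigma)$ is negligible.
\end{lemma}

\begin{proof}
Under $P_{v,\Sigma}$ let $\bar\delta=E\delta=Ee$, $\Omega=\operatorname{Cov}(\delta)$ and $\Xi=Eee^\T-D^2$. We have $E(e_se_t\mid w)=\delta_s\delta_t$ for $s\ne t$, and $E(e_t^2\mid w)-\sigma_t^2=(1-2\pi_t)\delta_t+(1-1/m_t)\delta_t^2$. Hence
\[
\|\widetilde\Omega\|_F\le\|\Xi\|_F+|\bar\delta|+|\bar\delta|^2 .
\]
By the heat equation, $\Omega_{st}/\Sigma_{st}$ is an average of terms $E\{\sigma_s^2(w_s)\sigma_t^2(w_t')\}$ in which $w_t'$ has the law of $w_t$. Since $\sigma_t^2(x)\ge ce^{-|x|}$, Jensen's inequality gives $|\Omega_{st}|\ge cU^{-2\varepsilon}|\Sigma_{st}|$. Also $|\delta_t(v_t)|\ge cU^{-\varepsilon}|v_t|$ and $|\bar\delta_t-\delta_t(v_t)|\le C\Sigma_{tt}$. If both $|\bar\delta|<U^\varepsilon$ and $\|\Xi\|_F<U^{3\varepsilon}$, these bounds would give $\|\Sigma\|_F\le CU^{5\varepsilon}$ and $|v|\le CU^{6\varepsilon}$. That is impossible for large $U$, which leaves two cases.

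Suppose $|\bar\delta|\ge U^\varepsilon$. The means of $\bar\delta^\T e/|\bar\delta|$ under the two laws differ by at least $U^\varepsilon$. By (W) and (P), its central $L^p$ norms are $O(U^{\varepsilon/2})$ under both.

Suppose instead that $|\bar\delta|<U^\varepsilon$ and $\|\Xi\|_F\ge U^{3\varepsilon}$, and let $K=\Xi/\|\Xi\|_F$. The means of $e^\T Ke$ differ by at least $U^{3\varepsilon}$. Write
\[
e^\T Ke=\Bigl\{e(w)^\T Ke(w)-\sum_tK_{tt}\sigma_t^2(w_t)\Bigr\}+2\delta^\T Ke(w)+f(w),
\]
where $f(w)=\delta^\T K\delta+\sum_tK_{tt}\sigma_t^2(w_t)$ satisfies $|\nabla f|\le C(1+|K\delta|)$. Applying (P) to each coordinate of $K\delta$ gives $\bigl\||K\delta|\bigr\|_p\le|\bar\delta|+C_p\|\Sigma\|^{1/2}=O(U^\varepsilon)$. By (W) and (P), the central $L^p$ norms of $e^\T Ke$ are $O(U^{2\varepsilon})$ under both laws.

In either case, threshold the statistic midway between its two means. Markov's inequality with $p$ arbitrarily large shows that both errors are negligible.
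\end{proof}

\head{Proof of Theorem \ref{t3}}

Let $d=r+1$, $\varepsilon=1/\{30(d+1)^2\}$ and $k=120(d+1)^4$, so that $k\varepsilon/4=(d+1)^2$. Write $\lambda_j=\lambda_j(R_n)$ and $R_n=R'+R''$, where $R'$ is the part of the spectral decomposition with $j\le k$. Let the $n\times k$ matrix $V$ contain the corresponding orthonormal eigenvectors.

As $\nu$ has no atoms, $\omega_n\to0$, and so $\lambda_1=o(n)$. For each $h\ge0$ it follows that $\sum_t(R'_{t,t+h})^2\le\tr R'=o(n)$. Condition \ref{c3} then gives $\|\widetilde{R''}\|_F^2\ge cn$ for large $n$. The diagonal of $R''$ lies in $[0,1]$, so
\begin{equation}\label{nondeg}
\|R''\|_F\le C\|\widetilde{R''}\|_F .
\end{equation}

Consider the shell $\mathcal S_U=\{(\beta,\tau)\in\Theta:U\le\sqrt n|\beta-\beta_0|+N\tau\le2U\}$, which is empty unless $U\le Cn$. Steps 1 to 3 prove that, for all $n\ge n_0$ and $U\ge U_0$,
\begin{equation}\label{shell}
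P_0\Bigl(\sup_{\mathcal S_U}L\ge1\Bigr)\le CU^{-c}.
\end{equation}
At a point of the shell write $w=v+\xi+\xi''$. Here $v=X(\beta-\beta_0)$ has $|v|_\infty\le C$, $\xi=V\zeta$ with $\zeta_j=(\tau\lambda_j)^{1/2}g_j$, and $\xi''\sim N(0,\tau R'')$ is independent of $g\in\R^k$.

\emph{Step 1: points with $\tau\lambda_k\ge U^\varepsilon$.} The event $\mathcal G=\{|w-v|_\infty\le\tau^{1/2}(\log n)^{2/3}\}$ fails with negligible probability. On $\mathcal G$ we have $e^{|w|_\infty}\le CU^{\varepsilon/8}$. This is clear if $\tau\le n^{-1/4}$, and otherwise follows from $2U\ge N\tau\ge n^{1/4}$.

Fix $\xi''$. Any two values $\zeta,\zeta'$ for which $\mathcal G$ holds satisfy
\[
(\zeta-\zeta')^\T V^\T\{\delta(w)-\delta(w')\}=(w-w')^\T\{\delta(w)-\delta(w')\}\ge cU^{-\varepsilon/8}|\zeta-\zeta'|^2 .
\]
So those with $|V^\T\delta|\le2U^{\varepsilon/8}$ form a set of diameter at most $CU^{\varepsilon/4}$. The density of $\zeta$ is at most $U^{-k\varepsilon/2}$, so this set has probability at most $CU^{-k\varepsilon/4}$. By (W), $V^\T e(w)$ has bounded moments of all orders, as does $V^\T e$ under $P_0$. The test rejecting when $|V^\T e|>U^{\varepsilon/8}$ therefore shows that the affinity is $O(U^{-(d+1)^2})$.

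\emph{Step 2: points with $\tau\lambda_k<U^\varepsilon$.} Let $\mathcal A$ be the set of $g$ with
\[
|g|\le(\log U)^{2/3},\qquad|v+\xi|+\tau\|R''\|_F\ge U^{7\varepsilon}.
\]
The first requirement fails with negligible probability. Since $|\xi|_\infty\le\bar\tau^{1/2}|g|$, Lemma \ref{l6} and \eqref{nondeg} give, for each $g\in\mathcal A$, a test against $P_{v+\xi,\tau R''}$ with negligible errors.

Given $p$, take a $U^{-p}$-net inside $\{\xi:g\in\mathcal A\}$ with $O(U^{(p+1)k})$ points. Reject if any of the corresponding tests rejects. The first error is negligible, and by \eqref{tv} the second is $O(U^{-p})$ given any $g\in\mathcal A$. Hence the affinity of $L(v,\tau R_n)$ is at most a negligible term plus
\begin{equation}\label{left}
P\bigl\{|v+\xi|+\tau\|R''\|_F<U^{7\varepsilon}\bigr\}.
\end{equation}

Define $|v|_\tau^2=v^\T(I+\tau R')^{-1}v$. As $|\xi|_\tau\le|g|$, we have $|v+\xi|\ge|v|_\tau-|g|$. So \eqref{left} is negligible outside
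\[
\mathcal S^*=\bigl\{(\beta,\tau)\in\mathcal S_U:\ \tau\lambda_k<U^\varepsilon,\ \tau\|R''\|_F\le U^{7\varepsilon},\ |v|_\tau\le2U^{7\varepsilon}\bigr\}.
\]
In the coordinates $u=(\sqrt n(\beta-\beta_0),N\tau)$ the scores have bounded moments by Lemma \ref{l3}, and $O(U^d)$ unit cubes cover the shell. Combining Steps 1 and 2 with Lemma \ref{l5}, the set $\mathcal S_U\setminus\mathcal S^*$ contributes $O(U^dU^{-(d+1)})=O(U^{-1})$ to \eqref{shell}.

\emph{Step 3: the set $\mathcal S^*$.} The affinity may decay slowly here, but far fewer cubes are needed. On $\mathcal S^*$,
\[
|v|\le2U^{7\varepsilon}(1+2U)^{1/2}=o(U),\qquad N\tau\le\sqrt k\,\tau\lambda_1+U^{7\varepsilon}.
\]
Since $|v|\asymp\sqrt n|\beta-\beta_0|$, it follows that $\tau\lambda_1\ge cU$ for large $U$. Projecting on the first eigenvector bounds \eqref{left}, and hence the affinity, by $CU^{7\varepsilon-1/2}$. Also $\tau\in[c\tau_U,\tau_U]$, where $\tau_U=2U/N$.

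Suppose $\mathcal S^*$ is non-empty. For $\tau\in[c\tau_U,2\tau_U]$ the norms $|\cdot|_\tau$ are uniformly equivalent and $\tau\|R''\|_F\le CU^{7\varepsilon}$. We sharpen the score bounds on this range.

Split a direction $\dot v$ as $(I+\tau R')^{-1}\dot v+\tau R'(I+\tau R')^{-1}\dot v$. The first part has length at most $|\dot v|_\tau$, and Lemma \ref{l3} applies to it. The second part amounts to shifting the mean of $g$ by a vector $a$ with $|a|\le|\dot v|_\tau$, and has score $E(a^\T g\mid Y)$. So the score in the direction $\dot v$ has $L^p$ norm at most $C_p|\dot v|_\tau$. In the same way, scaling $\xi$ and $\xi''$ separately,
\[
\tau\,\partial_\tau\log L=E\bigl\{\tfrac12(|g|^2-k)+S(w;0,\tau R'')\bigm|Y\bigr\},
\]
which has $L^p$ norm at most $C_pU^{7\varepsilon}$.

Take linear coordinates for $\beta-\beta_0$ that are orthonormal for the norm $|X\cdot|_{\tau_U}$, together with the coordinate $U^{7\varepsilon}\tau/\tau_U$. In these coordinates the scores have bounded moments, and $O(U^{7\varepsilon d})$ unit cubes cover $\mathcal S^*$. By Lemma \ref{l5} its contribution is at most
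\[
CU^{7\varepsilon d-(1/2-7\varepsilon)/(d+1)}\le CU^{-1/\{4(d+1)\}} .
\]
This proves \eqref{shell}. Summing over $U=2^j\kappa$, $j\ge0$, and using $L=1$ at $(\beta_0,0)$, we find that with probability at least $1-C\kappa^{-c}$ all maximisers have $|u|\le\kappa$. This holds with or without the restriction $\tau=0$, and gives the stated rates.

\emph{Step 4: bounded $u$.} By Lemma \ref{l3} and (M), $L^{1/(d+1)}$ is stochastically equicontinuous on bounded sets of $u$. The approximations in Theorem \ref{t2}(a) and (b) are stochastically equicontinuous and uniformly $O_p(1)$ there, the second by \eqref{Gdot}. Both expansions therefore hold uniformly on bounded sets.

In case (a) the approximation is a concave quadratic in $u$ with curvature bounded away from zero. It is maximised at $a_n=Hz$ and $\tau=S^\dagger_+/s_n^2$, where $u=O_p(1)$. With Theorem \ref{t1}(a), this proves part (a).

In case (b) fix $\kappa$. For $N\tau\le\kappa$, $G$ is a quadratic in $\sqrt n(\beta-\beta_0)$ with curvature bounded away from zero and uniformly tight coefficients. Its maximiser is thus uniformly $O_p(1)$. By generalized least squares,
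\[
2\Bigl\{\sup_\beta G(v,\tau R_n)-\sup_\beta G(v,0)\Bigr\}=z^\T J_\tau z-\log\det(I+\tau A)=:f(\tau;z),
\]
where $J_\tau=\tau B(I+\tau B)^{-1}$. We have $(J_\tau^2)_{tt}\le(J_\tau)_{tt}\le\tau B_{tt}$. So \eqref{diag} and Lemma \ref{l2} show that $f(\cdot\,;z)$ and $f(\cdot\,;g)$ have the same finite-dimensional limits. Their derivatives in $N\tau$ have bounded second moments, as in \eqref{Gdot}. By (M), $\sup_{N\tau\le\kappa}f(\tau;z)\eqd\sup_{N\tau\le\kappa}f(\tau;g)$.

\emph{Step 5: the tail of the Gaussian supremum.} Since $f(0;g)=0$, it remains to show that $P\{\sup_{N\tau\ge\kappa}f(\tau;g)>0\}\to0$ as $\kappa\to\infty$, uniformly in $n$. Rotate $g$ to the eigenbasis of $B$, which gives the expression in the theorem. Put
\[
y_j(\tau)=\frac{\tau\lambda_j(A)}{1+\tau\lambda_j(A)},\qquad F(\tau)=\sum_j\bigl[\log\{1+\tau\lambda_j(A)\}-y_j(\tau)\bigr].
\]
As $\lambda_j(B)\le\lambda_j(A)$, we have $f\le\sum_jy_j(g_j^2-1)-F$. Also $\tau F'=\sum_jy_j^2$, $0\le\tau y_j'\le y_j$ and $y_j(2\tau)\le2y_j(\tau)$.

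Bound the supremum of $|\sum_jy_j(g_j^2-1)|$ over $[\tau,2\tau]$ by its value at $\tau$ plus the integral of its absolute derivative. Its second moment is then at most $C\sum_jy_j(\tau)^2\le C\{F(\tau)-F(\tau/2)\}$. By Chebyshev's inequality,
\[
P\Bigl\{\sup_{[\tau,2\tau]}f>0\Bigr\}\le C\,\frac{F(\tau)-F(\tau/2)}{F(\tau)^2}\le C\Bigl\{\frac1{F(\tau/2)}-\frac1{F(\tau)}\Bigr\}.
\]
The sum over $\tau=2^j\kappa/N$ is at most $C/F\{\kappa/(2N)\}$. By Lemma \ref{l1}, $\tau F'(\tau)\ge c$ for $\tau\ge1/N$, so this is $O(1/\log\kappa)$. Part (b) follows.\hfill$\Box$

\head{Proof of Theorem \ref{t4}}

The family $\{R(\cdot\,;\psi)\}$ is compact in $\ell^2$. Hence, uniformly in $\psi$, $N\asymp\sqrt n$, $\|R_n\|=o(\sqrt n)$ and $\|\partial R_n/\partial\psi_i\|_F\le C\sqrt n$. If no member is white noise, compactness gives $h_0$ with $\inf_\psi\max_{1\le h\le h_0}|R(h;\psi)|>0$. So under either alternative in Condition \ref{c3}, $s_n\asymp\sqrt n$ and \eqref{nondeg} hold uniformly.

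Repeat Steps 1 and 2 with $d=r+1+q$, with $\sqrt n$ in place of $N$ in the shell and in $u$, and with the additional coordinates $U\psi$. By Lemma \ref{l3} the scores in these coordinates have bounded moments, and $O(U^d)$ unit cubes again suffice. The set $\mathcal S^*$ is empty for large $n$, because it requires $\tau\lambda_1\ge cU$ while $\tau\lambda_1\le2U\lambda_1/\sqrt n$. Thus \eqref{shell} holds with the supremum taken over $\psi$ as well.

By (W), $S^\dagger(\psi)/s_n(\psi)$ has a gradient with bounded moments. Step 4, with $\psi$ as a further coordinate, shows that the likelihood ratio statistic is $\sup_\psi\{S^\dagger(\psi)/s_n(\psi)\}_+^2+o_p(1)$.

By \eqref{resid}, uniformly in $\psi$,
\[
S_\tau(\hat\beta)-S^\dagger=-(Hz)^\T HDR_ne+O_p(\|R_n\|).
\]
The vector $n^{-1/2}HDR_n(\psi)e$ lies in a space of dimension $r$. It tends to zero in $L^2$ for each $\psi$, and its gradient has bounded moments. By (M) it is uniformly $o_p(1)$. Also $\hat s_n/s_n\to1$ uniformly in probability, so $\sup_\psi|\hat Z-S^\dagger/s_n|=o_p(1)$. Lemma \ref{l2} gives the finite-dimensional Gaussian approximation, and (M) gives tightness of both processes.\hfill$\Box$

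\end{document}
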